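# A Short Proof of the Optimal Regret of Infinite-Armed Bandits with Bernoulli Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonald and Proutière showed that the optimal regret over $n$ steps of the infinite-armed Bernoulli bandit with uniform mean rewards is equivalent to $\sqrt{2n}$. They also found the optimal constant for every mean-reward distribution with a power-law tail at 1. We derive their lower bound, in the same generality, from two applications of Wald's identity. The proof takes a few lines and needs no oracle, no dynamic programming and no description of an optimal policy. The matching upper bound for their two-target algorithm follows from the moments of one order statistic. The same argument also proves their conjecture that the optimal regret is $2\sqrt n$ when the horizon is unknown.

## 1 Introduction

**Motivation.** A player facing infinitely many Bernoulli arms with uniform mean rewards has a simple trade-off to make. Compare the player with a benchmark that fails at a small rate $x$. Trying a new arm costs about one failure. If the arm has failure probability $p$, it saves at most $n(x-p)^+$ failures over $n$ steps, which is $nx^2/2$ on average. For $x<\sqrt{2/n}$ the cost exceeds the saving, so the benchmark should be unbeatable. We show that this comparison can be carried out directly, for an arbitrary algorithm.

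**Overview of the results.** Suppose that the failure probability of an arm is below $x$ with probability equivalent to $\alpha x^\beta$ as $x\to0^+$. Our main contribution is the proof of Theorem 1, which states that the expected regret of every algorithm is asymptotically at least
$$\left(\frac{\beta+1}{\alpha}\right)^{\frac1{\beta+1}}n^{\frac\beta{\beta+1}}.$$
This is [2, Theorem 2], and the uniform case is [2, Theorem 1]. The proof, in Section 3.3, can be read immediately after Section 2.

We also reprove the upper bounds of [2] for known and unknown horizons (Propositions 1 and 2), and we establish the lower bound conjectured in [2, Sections 4.3 and C.2] (Theorem 2). The model of [2] assumes that the player never leaves an arm after a success. Appendix A shows that both lower bounds hold without this assumption. No result of [2] is used.

**Related work.** The bound $\sqrt{2n}$ was stated by Berry et al. [1]. Bonald and Proutière [2] pointed out a faulty independence assumption in that argument and gave a new proof. They introduce an oracle that discloses the parameter of an arm at its first failure, and they analyze the resulting Bellman equation. This requires the existence, asymptotics and eventual monotonicity of a stopping threshold, an induction to identify the optimal policy, and estimates of the exploration time in the three cases $\beta<1$, $\beta=1$ and $\beta>1$.

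Wang, Audibert and Munos [5] prove a lower bound of the right order without the sharp constant. Chan and Hu [3, Lemma 2] extend the sharp bound to more general rewards, which we do not consider, for priors with a density. Their proof appears in a supplement that we have not re-examined. As we recall it, it uses the same oracle, solves an auxiliary stopping problem with an extended horizon, and then bounds the effect of the extension.

Several of our ingredients are known. The function $v(x)=E((x-p)^+)$ and the threshold equation $nv(x)=1$ occur in both [2] and [3]. This threshold is the reservation value of search theory [6], and bounding a gain by the sum of the excesses over that value, followed by Wald's identity, is a classical device in optimal stopping [4]. The step we add is to *give each failure the weight $(1-x/p)^+$*. This separates the cost of exploration from its gain without dividing time into phases, so the length of the exploration never has to be estimated. For the upper bounds, the algorithms and the regret decompositions are those of [2], and Lemma 1 replaces their computation with alternating binomial sums.

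## 2 Model

Arm $k=1,2,\ldots$ has mean reward $\theta_k$ and failure probability $p_k=1-\theta_k$. The $p_k$ are independent copies of a random variable $p\in[0,1]$ such that, for some $\alpha,\beta>0$,
$$G(x):=P(p<x)\sim\alpha x^\beta\quad\text{as }x\to0^+.$$
In particular $p>0$ almost surely. The uniform distribution has $\alpha=\beta=1$. The $j$-th pull of arm $k$ gives reward 0 (a failure) if $U_{k,j}\le p_k$ and reward 1 (a success) otherwise. The $U_{k,j}$ are uniform on $[0,1]$, independent of each other and of the parameters.

At time $t$, an algorithm chooses an arm $I_t$ as a function of its past observations and of an independent random seed, and it receives the reward $X_t$. New arms are taken in order, so that those tried up to time $t$ are $1,\ldots,K_t$. As in [2], we require $I_{t+1}=I_t$ if $X_t=1$. The regret is the number of failures, $R_n=\sum_{t=1}^n(1-X_t)$.

We use two elementary facts. First, each pull involves a fresh uniform variable, so
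$$P(X_t=0\mid\text{parameters, seed},X_1,\ldots,X_{t-1})=p_{I_t}.\tag{1}$$
Second, the event $\{K_t\ge k\}$ is determined by the seed and by arms $1,\ldots,k-1$, so it is independent of $p_k$. This gives Wald's identity: for $f\ge0$,
$$E\sum_{k=1}^{K_t}f(p_k)=\sum_{k\ge1}P(K_t\ge k)\,E(f(p))=E(K_t)\,E(f(p)).\tag{2}$$
We do not need $K_t$ itself to be independent of the parameters.

Finally, let $\gamma=\frac{\beta}{\beta+1}$ and
$$v(x)=E\big((x-p)^+\big),\qquad w(x)=E\big((1-x/p)^+\big).$$
As $x\to0^+$, we have
$$v(x)=\int_0^xG(y)\,dy\sim\frac{\alpha x^{\beta+1}}{\beta+1},\qquad w(x)\to1,\tag{3}$$
the second limit by monotone convergence.

## 3 Known time horizon

In this section, $C=\left(\frac{\beta+1}{\alpha}\right)^{\frac1{\beta+1}}$. In the uniform case, $Cn^\gamma=\sqrt{2n}$.

### 3.1 Two-target algorithm

Fix an integer $m\ge2$. Let $L_1(k)$ and $L_2(k)$ be the numbers of successes that precede the first and the $m$-th failure in the reward sequence of arm $k$. We omit $k$ for a generic arm. Given integer targets $\ell_1,\ell_2$, call an arm *acceptable* if $L_1\ge\ell_1$ and $L_2\ge\ell_2$.

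The algorithm of [2] tests the arms in turn. It drops an arm at its first failure if $L_1<\ell_1$, and otherwise at its $m$-th failure if $L_2<\ell_2$. The first acceptable arm is exploited from its $m$-th failure onwards. The targets are
$$\ell_1=\left\lfloor\Big(\frac{\alpha n}{\beta+1}\Big)^{\frac1{\beta+2}}\right\rfloor,\qquad\ell_2=\left\lfloor m\Big(\frac{\alpha n}{\beta+1}\Big)^{\frac1{\beta+1}}\right\rfloor.$$

### 3.2 Regret analysis

Write
$$q=P(\text{acceptable}),\qquad r=E(p\mid\text{acceptable}),\qquad g_m=\frac{\Gamma(m+\beta)}{\Gamma(m)\,m^\beta}.$$
Recall that $\Gamma(y+b)/\Gamma(y)\sim y^b$ as $y\to\infty$. In particular, $g_m\to1$ as $m\to\infty$.

**Lemma 1** *Let $m$ be fixed, $\ell_2\to\infty$ and $\ell_1/\ell_2\to0$. With $x=m/\ell_2$,*
$$q\sim\alpha g_mx^\beta,\qquad r\sim\gamma\Big(1+\frac\beta m\Big)x.$$

*Proof.* The second target is met if and only if the first $\ell=\ell_2+m-1$ pulls of the arm contain fewer than $m$ failures. Equivalently, $p<V$, where $V$ is the $m$-th smallest of the corresponding uniform variables. Given $p$ and the number $j<m$ of these failures, their positions are uniformly distributed. The first target is then missed with probability at most $m\ell_1/\ell$, which tends to 0. Since $V$ is independent of $p$, we get
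$$q\sim E(G(V)),\qquad qr\sim E(H(V)),$$
where $H(y)=E(p1_{\{p<y\}})=yG(y)-v(y)\sim\alpha\gamma y^{\beta+1}$ as $y\to0^+$.

The variable $V$ has the Beta$(m,\ell_2)$ distribution, so for $b>0$,
$$E(V^b)=\frac{\Gamma(m+b)}{\Gamma(m)}\,\frac{\Gamma(m+\ell_2)}{\Gamma(m+\ell_2+b)}\sim\frac{\Gamma(m+b)}{\Gamma(m)}\,\ell_2^{-b}.$$
Let $f$ be bounded, with $f(y)\sim cy^b$ at 0. For each $\delta>0$ there is a constant $M$ such that $|f(y)-cy^b|\le\delta y^b+My^{b+1}$ on $(0,1]$. Hence $E(f(V))\sim cE(V^b)$. Taking $f=G$ and $f=H$ gives the result. $\square$

**Proposition 1** *The regret of the two-target algorithm obeys*
$$\limsup_{n\to\infty}\frac{E(R_n)}{n^\gamma}\le\frac{C}{\beta+1}\Big(\frac1{g_m}+\beta+\frac{\beta^2}m\Big).$$
*The right-hand side tends to $C$ as $m\to\infty$. In the uniform case it equals $\sqrt2+\frac1{m\sqrt2}$.*

*Proof.* Let $A$ be the first acceptable arm, so that $E(A)=1/q$ and $E(p_A)=r$. Arm $k$ is tested only if $A\ge k$, an event independent of that arm. Its test costs at most $1+(m-1)1_{\{L_1(k)\ge\ell_1\}}$ failures. Only arm $A$ is exploited, so by (1) an exploitation failure occurs at a given time with probability at most $r$. Therefore
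$$E(R_n)\le\frac{1+(m-1)P(L_1\ge\ell_1)}{q}+nr.\tag{4}$$
Since $L_1$ is almost surely finite, $P(L_1\ge\ell_1)\to0$. Now apply Lemma 1 with $x\sim Cn^{-1/(\beta+1)}$, noting that $1/(\alpha C^\beta)=C/(\beta+1)$. $\square$

Appendix B deduces from (4) the finite-horizon bound of [2, Proposition 1].

### 3.3 Lower bound

**Theorem 1** *Every algorithm, allowed to depend on $n$, satisfies*
$$\liminf_{n\to\infty}\frac{E(R_n)}{n^\gamma}\ge C.$$

*Proof.* Let $x>0$. By (1),
$$E(R_n)=nx+E\sum_{t=1}^n(p_{I_t}-x)^+-E\sum_{t=1}^n(x-p_{I_t})^+.$$
Each of the arms $1,\ldots,K_n-1$ has been left, and so has failed at least once. By (1) and (2),
$$
\begin{aligned}
E\sum_{t=1}^n(p_{I_t}-x)^+&=E\sum_{t=1}^n(1-X_t)\Big(1-\frac x{p_{I_t}}\Big)^+\\
&\ge E\sum_{k=1}^{K_n}\Big(1-\frac x{p_k}\Big)^+-1=w(x)E(K_n)-1.
\end{aligned}\tag{5}
$$
Since $I_t\le K_t$, identity (2) also gives
$$E\big((x-p_{I_t})^+\big)\le E\sum_{k=1}^{K_t}(x-p_k)^+=v(x)E(K_t).\tag{6}$$
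As $K_t\le K_n$, it follows that
$$E(R_n)\ge nx-1+\big(w(x)-nv(x)\big)E(K_n).\tag{7}$$
Take $x=cn^{-1/(\beta+1)}$ with $0<c<C$. By (3), $w(x)-nv(x)\to1-(c/C)^{\beta+1}>0$. Thus $E(R_n)\ge cn^\gamma-1$ for all large $n$, and we let $c$ tend to $C$. $\square$

Inequality (7) holds for every $n$. In the uniform case, $v(x)=x^2/2$ and $w(x)=1-x+x\ln x$ on $(0,1]$. For $n\ge3$, let $x_0=\sqrt{2/n}$ and $x=x_0\sqrt{w(x_0)}$. Then $nv(x)=w(x_0)\le w(x)$, so
$$E(R_n)\ge\sqrt{2n\,w(x_0)}-1=\sqrt{2n}-\tfrac12\ln n-O(1).$$

## 4 Unknown time horizon

In this section, $D=(\beta/\alpha)^{\frac1{\beta+1}}$. The optimal constant will be $D/\gamma$, which is 2 in the uniform case. We use the equivalent $\sum_{t\le n}t^{-1/(\beta+1)}\sim n^\gamma/\gamma$.

### 4.1 Anytime version of the algorithm

The anytime algorithm of [2] performs each test of Section 3.1 with the target in force at the time $t$ of that test:
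$$\ell_1(t)=\left\lfloor(\alpha t/\beta)^{\frac1{\beta+2}}\right\rfloor,\qquad\ell_2(t)=\left\lfloor m(\alpha t/\beta)^{\frac1{\beta+1}}\right\rfloor.$$
In addition, after an exploitation pull at time $t$, it moves to a new arm if the current one has $L_1<\ell_1(t)$ or $L_2<\ell_2(t)$.

### 4.2 Regret analysis

**Proposition 2** *The regret of the anytime algorithm obeys*
$$\limsup_{n\to\infty}\frac{E(R_n)}{n^\gamma}\le D\Big(\frac1{\beta g_m}+1+\frac\beta m\Big).$$
*The right-hand side tends to $D/\gamma$ as $m\to\infty$. In the uniform case it equals $2+\frac1m$.*

*Proof.* Define $A_t,q_t,r_t$ as in Section 3.2, for the targets $\ell_1(t),\ell_2(t)$. The targets are non-decreasing, so arm $A_t$ cannot be dropped at or before time $t$. Hence $I_{t+1}\le A_t$ and $K_n\le A_n$.

Count the first exploitation pull of an arm as part of its test. Arm $k$ is not pulled before time $k$, so its test costs at most $1+m1_{\{L_1(k)\ge\ell_1(k)\}}$ failures. Any other pull, say at time $t+1$, uses an arm that met both targets at time $t$, and this arm must be $A_t$. As in (4),
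$$E(R_n)\le\sum_{k\ge1}P(A_n\ge k)\big(1+mP(L_1\ge\ell_1(k))\big)+\sum_{t=1}^{n-1}r_t.$$
Since $P(L_1\ge\ell_1(k))\to0$ and $E(A_n)\to\infty$, the first sum is equivalent to $E(A_n)=1/q_n$. Lemma 1 with $x\sim Dt^{-1/(\beta+1)}$ gives $1/q_n\sim Dn^\gamma/(\beta g_m)$ and $\sum_{t<n}r_t\sim D(1+\beta/m)n^\gamma$. $\square$

### 4.3 Lower bound

Bonald and Proutière conjectured that the limit of $E(R_n)/n^\gamma$, when it exists, is at least $D/\gamma$. To prove this, we let the benchmark $x$ vary with time.

**Theorem 2** *Every algorithm that does not depend on $n$ satisfies*
$$\limsup_{n\to\infty}\frac{E(R_n)}{n^\gamma}\ge\frac D\gamma.$$

*Proof.* Let $\varepsilon\in(0,1)$ and $x_1,x_2,\ldots\in(0,\varepsilon]$. Then
$$p_{I_t}\ge x_t+(p_{I_t}-\varepsilon)^+-(x_t-p_{I_t})^+,\tag{8}$$
and (5) and (6) give
$$E(R_n)\ge w(\varepsilon)E(K_n)-1+\sum_{t=1}^n\big(x_t-v(x_t)E(K_t)\big).\tag{9}$$
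Let $\Lambda=\limsup E(R_n)/n^\gamma$ and $\kappa=\limsup E(K_n)/n^\gamma$. We may assume that $\Lambda$ is finite, and then so is $\kappa$, because $K_n\le R_n+1$.

Choose $x_t=\min(\varepsilon,Dt^{-1/(\beta+1)})$. By (3), $v(x_t)\sim\gamma/t$, so
$$\sum_{t=1}^nx_t\sim\frac D\gamma n^\gamma,\qquad\sum_{t=1}^nv(x_t)E(K_t)\le(\kappa+o(1))n^\gamma.$$
Along a subsequence on which $E(K_n)/n^\gamma\to\kappa$, inequality (9) yields $\Lambda\ge D/\gamma-(1-w(\varepsilon))\kappa$. Let $\varepsilon$ tend to 0. $\square$

## 5 Conclusion

Both optimal constants come from one comparison. Relative to a failure rate $x$, each new arm costs at least $w(x)\approx1$ on average and saves at most $v(x)$ per step. A constant benchmark gives the theorem of Bonald and Proutière, and a decreasing one gives their conjecture. The argument relies on good arms failing rarely, so it leaves open the case of mean rewards bounded away from 1.

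## References

[1] D. A. Berry, R. W. Chen, A. Zame, D. C. Heath and L. A. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 25(5):2103–2116, 1997.

[2] T. Bonald and A. Proutière. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. In *Advances in Neural Information Processing Systems*, 2013, with supplementary appendix.

[3] H. P. Chan and S. Hu. Infinite arms bandit: optimality via confidence bounds. arXiv:1805.11793.

[4] Y. S. Chow, H. Robbins and D. Siegmund. *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin, 1971.

[5] Y. Wang, J.-Y. Audibert and R. Munos. Algorithms for infinitely many-armed bandits. In *Advances in Neural Information Processing Systems*, 2008.

[6] M. L. Weitzman. Optimal search for the best alternative. *Econometrica*, 47(3):641–654, 1979.

## Appendix

### A Algorithms that may switch after a success

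We now go beyond the model of [2] and allow the algorithm to leave an arm at any time. An arm may then be tried without ever failing, so we replace $E(K_t)$ by a count of the arms that would have failed.

Fix $\varepsilon\in(0,1)$. For each $k$, replay the game with $p_k$ replaced by $\varepsilon$, keeping the seed, the uniform variables and the other parameters. This replay is independent of $p_k$. Let $T_k\le\infty$ be the time at which arm $k$ first fails in it, and set
$$Q_t=\sum_{k\ge1}P(T_k\le t),\qquad\tilde w(\varepsilon)=w(\varepsilon)-\frac{v(\varepsilon)}\varepsilon.$$
Then $Q_t\le t$ because $T_k\ge k$, and $\tilde w(\varepsilon)\to1$ as $\varepsilon\to0$ by (3).

**Lemma 2** *Every algorithm satisfies $E(R_n)\ge w(\varepsilon)Q_n$ and, for all $x_1,\ldots,x_n\in(0,\varepsilon]$,*
$$E(R_n)\ge\tilde w(\varepsilon)Q_n+\sum_{t=1}^n\big(x_t-v(x_t)Q_t\big).\tag{10}$$

*Proof.* The true game and the $k$-th replay select the same arms up to and including the first pull at which arm $k$ fails in either of them.

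If $p_k\ge\varepsilon$, that pull is a failure in the true game. So $T_k\le n$ implies that arm $k$ fails by time $n$ in the true game. Using (1) as in (5),
$$E\sum_{t=1}^n(p_{I_t}-\varepsilon)^+\ge\sum_{k\ge1}E\Big(\big(1-\varepsilon/p_k\big)^+1_{\{T_k\le n\}}\Big)=w(\varepsilon)Q_n.$$
This proves the first claim.

If $p_k<\varepsilon$, that pull occurs at time $T_k$. Let $B_{k,t}$ be the event that $T_k\ge t$ and the replay selects arm $k$ at time $t$. Then $I_t=k$ implies $T_k<t$ or $B_{k,t}$. Both events are independent of $p_k$, and $P(T_k=t)=\varepsilon P(B_{k,t})$. Hence
$$
\begin{aligned}
E\big((x_t-p_{I_t})^+\big)&\le v(x_t)\sum_{k\ge1}\Big(P(T_k<t)+\frac{P(T_k=t)}\varepsilon\Big)\\
&\le v(x_t)Q_t+\frac{v(\varepsilon)}\varepsilon(Q_t-Q_{t-1}).
\end{aligned}
$$
Summing (8) over $t$ and inserting these two bounds gives (10). $\square$

With $x_t=\varepsilon=x$, inequality (10) gives $E(R_n)\ge nx+(\tilde w(x)-nv(x))Q_n$. Theorem 1 follows from this exactly as from (7).

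For Theorem 2, use (10) in place of (9), with $\kappa=\limsup Q_n/n^\gamma$. The first claim of the lemma gives $\kappa\le\Lambda/w(\varepsilon)$ for small $\varepsilon$. We obtain $\Lambda\ge D/\gamma-(1-\tilde w(\varepsilon))\Lambda/w(\varepsilon)$, and we let $\varepsilon$ tend to 0.

### B Finite-horizon upper bound in the uniform case

Let $p$ be uniform and $n\ge2$, and take the targets of Section 3.1. In the proof of Lemma 1, the $j<m$ failures all avoid the first $\ell_1$ positions with probability
$$\prod_{i=0}^{j-1}\Big(1-\frac{\ell_1}{\ell-i}\Big)\ge\rho:=\Big(1-\frac{\ell_1}{\ell_2+1}\Big)^{m-1}.$$
Therefore
$$q\ge\rho E(V)=\frac{\rho m}{\ell_2+m},\qquad qr\le\frac{E(V^2)}2=\frac{m(m+1)}{2(\ell_2+m)(\ell_2+m+1)}.$$
Since $P(L_1\ge\ell_1)=1/(\ell_1+1)$, inequality (4) gives
$$E(R_n)\le\frac1\rho\left(\frac{(\ell_2+m)(\ell_1+m)}{m(\ell_1+1)}+\frac{n(m+1)}{2(\ell_2+m+1)}\right)\le\frac{\ell_2+1}{m\rho}\Big(2+\frac1m+2\,\frac{m-1}{\ell_1+1}\Big).$$
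The last step uses $\ell_1+m\le m\ell_1+1\le\ell_2+1$ and $m^2n/2\le(\ell_2+1)^2$. As $\frac1\rho\le\big(\frac{\ell_2-m+2}{\ell_2-\ell_1-m+2}\big)^m$, this implies the explicit bound of [2, Proposition 1].
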